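# Polynomial Uniform Convergence and Bracketing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertoni, Campadelli, Morpurgo and Panizza characterized polynomial uniform convergence under a fixed distribution by the expected size of the largest shattered part of a sample. We give a short proof of their theorem. For the main implication, a single extremal choice covers the class by few narrow brackets, and Hoeffding's inequality does the rest. Neither symmetrization nor Sauer's lemma is needed. The proof also yields a further equivalent condition: the logarithm of the bracketing number is polynomially bounded.

## 1 Introduction

In Valiant's PAC model [Va84] a learner must approximate an unknown member of a class of Boolean functions from random labelled examples. Benedek and Itai [BeIt88] considered the case of a fixed distribution. Their results show that polynomially many examples suffice exactly when the class has $\epsilon$-covers whose size has polynomially bounded logarithm.

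Vapnik and Chervonenkis [VaCh71] determined when the frequencies of all events in a class approach their probabilities simultaneously. Bertoni, Campadelli, Morpurgo and Panizza [BeCaMoPa92a, BeCaMoPa92b] asked when this happens at a polynomial rate, for classes on $\{0,1\}^n$ with fixed distributions. Let $M(n,t)$ be the expected size of the largest shattered part of a sample of size $t$, divided by $t$. Their main theorem [BeCaMoPa92b, Theorem 4.3] says that the rate is polynomial iff $M(n,t)=O(n/t^\beta)$ for some $\beta>0$. They also show that this condition is strictly stronger than polynomial-sample learnability.

Their proof of sufficiency uses Sauer's lemma [Sa72], the double-sample argument of [VaCh71], and a concentration estimate for the entropy of a sample. Their proof of necessity combines a lower bound adapted from [VaCh71] with an amplification argument. We know of no other published proof of the theorem, but a shorter one can be assembled from tools that are now standard (see [BoLuMa13]). For sufficiency one introduces a second sample and random signs, bounds the number of traces on the sample by Sauer's lemma, applies a maximal inequality conditionally on the sample, and absorbs the resulting logarithm. For necessity one removes the signs again.

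Is it necessary to symmetrize and to count traces? Or can the class be reduced to a small family of events before any sample is drawn?

In this paper we show that it can. For every $k$, the class is covered by $2^{O(nk)}$ brackets of width at most $4M(n,k)$ (Lemma 3.1). The proof works directly from the definition of shattering and contains no induction. Sufficiency then follows by a union bound over a fixed list of events. This is the simplification with respect to both proofs above. For necessity we give a compact form of the standard random-sign argument, for which we claim no novelty.

Several earlier ideas enter Lemma 3.1. Inequality (2) is the basic step in Pajor's proof [Pa85] of Sauer's lemma. Alon, Hanneke, Holzman and Moran [AlHaHoMo21] used the number of shattered sets as the potential of a halving algorithm, and theirs is the closest technique we know. Related shattering arguments appear in [Ha12, HaSh26]. The symmetry step is the leave-one-out argument of [HaLiWa94]. Classifying objects by short fingerprints is the idea of the container method [KlWi82, CaSa24], and containers for halfspaces appear in [BrKoMoSa19]. The closest statements we know are qualitative: under regularity assumptions, bracketing numbers are finite for classes of finite VC dimension [AdNo10] and for universal Glivenko–Cantelli classes [vH10]. We have not found Lemma 3.1, or condition C4 below, in the literature.

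Section 2 gives the definitions, and section 3 proves the characterization. Section 4 extends it to infinite domains, an extension stated as a remark in [BeCaMoPa92b]. Section 5 derives the consequences for learning.

**Notation.** We write $\#S$ for the cardinality of $S$, $\oplus$ for exclusive or, and $\log$ for the logarithm to base 2. Throughout, $0<\epsilon,\delta<1$. Polynomial bounds are taken, without loss of generality, to have nonnegative coefficients and constant term at least 1.

## 2 Preliminary Definitions and Results

Let $X$ be a finite set with a probability distribution $P$, and let $F$ be a nonempty class of functions $X\to\{0,1\}$. A *$t$-sample* $\underline x=(x_1,\dots,x_t)$ consists of $t$ independent draws from $P$. Put

$$\mathcal P_f=P\{x\mid f(x)=1\},\qquad \nu_f(\underline x)=\frac1t\sum_{i=1}^t f(x_i),\qquad \pi_F^{(t)}(\underline x)=\sup_{f\in F}|\nu_f(\underline x)-\mathcal P_f|.$$

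A class $G$ *shatters* a set of positions $I\subseteq\{1,\dots,t\}$ in $\underline x$ if every map $I\to\{0,1\}$ has the form $i\mapsto g(x_i)$ with $g\in G$. Subsets of shattered sets are shattered, and every nonempty class shatters $\emptyset$. Let $\mathcal C(\underline x)$ be the largest size of a set of positions shattered by $F$. Shattered positions carry distinct points, so this is also the largest size of a shattered subset of $\{x_1,\dots,x_t\}$. Define

$$M(t)=\mathrm E\,\mathcal C(x_1,\dots,x_t)/t .$$

For a family $\{\langle X_n,P_n,F_n\rangle\}_{n\ge1}$, we write $M(n,t)$ for the parameter of its $n$-th member.

**Definition 2.1** *A family is* polynomially uniformly convergent *if there is a polynomial $p$ such that $\Pr\{\pi_{F_n}^{(t)}>\epsilon\}<\delta$ for all $n,\epsilon,\delta$ and all $t\ge p(n,1/\epsilon,1/\delta)$.*

**Definition 2.2** *For Boolean functions $l\le u$ on $X$, the* bracket *$[l,u]$ is the set of Boolean functions $f$ with $l\le f\le u$. Its* width *is $P\{l\ne u\}=\mathcal P_u-\mathcal P_l$. The least number of brackets of width at most $\epsilon$ that cover $F$ is denoted by $N_{[\,]}(F,\epsilon)$.*

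The only result we import is Hoeffding's inequality [Ho63]: for a fixed Boolean function $g$ and $\eta>0$, each of the events $\nu_g-\mathcal P_g>\eta$ and $\mathcal P_g-\nu_g>\eta$ has probability at most $e^{-2t\eta^2}$. It passes to brackets by the classical Blum–DeHardt argument (see [vH10, §3.3]).

**Lemma 2.1** *If $N$ brackets of width at most $w$ cover $F$, then $\Pr\{\pi_F^{(t)}>w+\eta\}\le 2Ne^{-2t\eta^2}$ for every $\eta>0$.*

**Proof.** If $f$ lies in the bracket $[l,u]$ of the cover, then $\nu_f-\mathcal P_f\le\nu_u-\mathcal P_u+w$ and $\mathcal P_f-\nu_f\le\mathcal P_l-\nu_l+w$. Apply Hoeffding's inequality to the $2N$ endpoints and add the probabilities. □

## 3 Polynomial uniform convergence and bracketing: Boolean case

Each direction of the characterization rests on one lemma. In the first we describe a function by some of its examples, keeping an example only if it substantially reduces the number of shattered sets. A point where two functions with the same description differ must then create many new shattered sets, and such points are rare.

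**Lemma 3.1** *For every integer $k\ge1$, the class $F$ is covered by at most $(2\,\#X+1)^{2k}$ brackets of width at most $4M(k)$.*

**Proof.** For nonempty $G\subseteq F$, let $s_G(\cdot)$ be the number of sets of positions that $G$ shatters in a given sequence. Let $\underline z$ be a $(k-1)$-sample, and put

$$h(G)=\mathrm E\log s_G(\underline z),\qquad\text{so that } 0\le h(G)\le k .$$

For a set $T$ of labelled examples $\langle x,b\rangle\in X\times\{0,1\}$, let $F_T$ be the class of functions in $F$ consistent with $T$. To each $f\in F$ assign a set $T(f)$ that minimizes

$$\#T+2h(F_T)\tag{1}$$

among all sets $T$ consistent with $f$. Comparison with the empty set gives $\#T(f)\le 2k$, so at most $(2\,\#X+1)^{2k}$ different sets are assigned.

Fix one of them, $T$, and let $l$ and $u$ be the pointwise minimum and maximum of the functions $f$ with $T(f)=T$. It suffices to show that $[l,u]$ has width at most $4M(k)$. Put $G=F_T$, and define the gain from appending a point $x$ to the sample by

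$$\gamma(x)=\mathrm E_{\underline z}\log s_G(\underline z,x)-h(G)\ \ge 0 .$$

*The gain is at least $1/2$ wherever $l(x)\ne u(x)$.* For $b=0,1$ let $G_b=\{g\in G\mid g(x)=b\}$. Some $f$ with $T(f)=T$ has $f(x)=b$, and for this $f$ the set $T\cup\{\langle x,b\rangle\}$ competes with $T$ in (1). Hence $h(G_b)\ge h(G)-1/2$.

If $G_0$ or $G_1$ shatters $I$ in $\underline z$, then so does $G$. If both do, then $G$ also shatters $I\cup\{k\}$ in $(\underline z,x)$. Therefore

$$s_G(\underline z,x)\ \ge\ s_{G_0}(\underline z)+s_{G_1}(\underline z)\ \ge\ 2\sqrt{s_{G_0}(\underline z)\,s_{G_1}(\underline z)} .\tag{2}$$

Taking logarithms and expectations gives $\gamma(x)\ge1+\frac12\big(h(G_0)+h(G_1)\big)-h(G)\ge\frac12$.

*The average gain is at most $2M(k)$.* Draw $x$ from $P$ independently of $\underline z$, so that $(\underline z,x)$ is a $k$-sample. Among the sets that $G$ shatters in it, let $q_i$ be the fraction containing position $i$. Then $\sum_i q_i$ is the average size of these sets, which is at most $\mathcal C(\underline z,x)$. By symmetry of the $k$ positions, $\mathrm E\,q_k\le M(k)$.

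Deleting $k$ from a shattered set leaves a shattered set, so $q_k\le1/2$. On $[0,1/2]$ convexity gives $-\log(1-q)\le2q$. Since $s_G(\underline z)=(1-q_k)\,s_G(\underline z,x)$, we obtain

$$\mathrm E\,\gamma(x)=\mathrm E\,[-\log(1-q_k)]\le 2M(k).$$

Together, the two estimates give $\frac12P\{l\ne u\}\le \mathrm E\,\gamma(x)\le2M(k)$. □

For the converse we split a sample at random and use a shattered set to tell the two parts apart.

**Lemma 3.2** *Let $p\ge1$, and suppose that $\mathrm E\,\pi_F^{(m)}\le\eta$ for all $m\ge p$. Then for every $t\ge1$,*

$$M(t)\le2\eta+\frac{4p}{t}+\frac2{\sqrt t}.$$

**Proof.** For every $m\ge0$,

$$\mathrm E\sup_{f\in F}\Big|\sum_{i=1}^m\big(f(x_i)-\mathcal P_f\big)\Big|\le p+\eta m .\tag{3}$$

This is trivial for $m<p$ and follows from the hypothesis otherwise.

Draw a $t$-sample $\underline x$ and, independently, uniform signs $\sigma\in\{-1,1\}^t$. Choose a largest shattered set of positions $I$, depending only on $\underline x$. Then choose $f\in F$, depending only on $\underline x$ and $(\sigma_i)_{i\in I}$, such that for $i\in I$ we have $f(x_i)=1$ iff $\sigma_i=1$. Consider the identity

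$$\sum_{i=1}^t\sigma_if(x_i)=\sum_{\sigma_i=1}\big(f(x_i)-\mathcal P_f\big)-\sum_{\sigma_i=-1}\big(f(x_i)-\mathcal P_f\big)+\mathcal P_f\sum_{i=1}^t\sigma_i .$$

Given $\underline x$, a term on the left has mean $1/2$ if $i\in I$ and mean $0$ otherwise. So the left side has expectation $tM(t)/2$.

Given $\sigma$, the two groups of points are samples whose sizes add up to $t$. By (3), the first two terms on the right contribute at most $2p+\eta t$ in expectation. The last contributes at most $\mathrm E|\sum_i\sigma_i|\le\sqrt t$. Thus $tM(t)/2\le2p+\eta t+\sqrt t$. □

The characterization now follows. The equivalence of C1, C2 and C3 is Theorem 4.3 of [BeCaMoPa92b].

**Theorem 3.1** *For a family $\{\langle X_n,P_n,F_n\rangle\}_{n\ge1}$ with $X_n=\{0,1\}^n$, these four conditions are equivalent.*

C1. *The family is polynomially uniformly convergent.*

C2. *For some $\beta>0$ we have $M(n,t)=O(n/t^\beta)$, uniformly in $n$ and $t$.*

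C3. *For some polynomial $\psi$ we have $M(n,t)\le\epsilon$ whenever $t\ge\psi(n,1/\epsilon)$.*

C4. *For some polynomial $r$ we have $\log N_{[\,]}(F_n,\epsilon)\le r(n,1/\epsilon)$ for all $n$ and $\epsilon$.*

**Proof.**

- C1 ⇒ C3. Let $p=p(n,8/\epsilon,8/\epsilon)$ be given by Definition 2.1. Since $\pi_{F_n}^{(m)}\le1$, we have $\mathrm E\,\pi_{F_n}^{(m)}\le\epsilon/4$ for $m\ge p$. By Lemma 3.2, $M(n,t)\le\epsilon$ for all $t\ge16p/\epsilon+64/\epsilon^2$.

- C3 ⇒ C4. Lemma 3.1 with $k=\lceil\psi(n,4/\epsilon)\rceil$ gives $\log N_{[\,]}(F_n,\epsilon)\le2k(n+2)$.

- C4 ⇒ C1. Lemma 2.1 with $w=\eta=\epsilon/2$ gives $\Pr\{\pi_{F_n}^{(t)}>\epsilon\}<\delta$ for all $t\ge\frac2{\epsilon^2}\big(r(n,2/\epsilon)+\log\frac2\delta\big)$.

- C2 ⇒ C3. If $M(n,t)\le an/t^\beta$ with $a\ge1$, take $\psi=(an/\epsilon)^{\lceil1/\beta\rceil}$.

- C3 ⇒ C2. Choose $a,c\ge1$ with $\psi(n,1/\epsilon)\le(an/\epsilon)^c$ for all $n$ and $\epsilon$. Then $M(n,t)\le an/t^{1/c}$. Indeed, if the right side is less than 1 we may take it as $\epsilon$ in C3, and otherwise the bound is trivial. □

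## 4 Polynomial uniform convergence: infinite-domain case

Theorem 3.1 is now proved as originally stated. In this section the $X_n$ are arbitrary probability spaces, and we make the usual assumption that the suprema and choices involved are measurable. The case reduces to the finite one by using a large sample as the domain.

**Theorem 4.1** *Conditions C1, C2 and C3 are equivalent on arbitrary domains.*

**Proof.** Finiteness was used only in passing from C3 to C1. Assume C3, fix $n$, and drop it from the notation. Put

$$\eta=\epsilon\delta/22,\qquad k=\lceil\psi(n,1/\eta)\rceil,$$

and let $t\ge(8k/\eta^2)^2$. Draw a $t^2$-sample $\underline y$ and independent uniform indices $j_1,\dots,j_t\in\{1,\dots,t^2\}$. Define

$$Z=\sup_{f\in F}\big|\nu_f(y_{j_1},\dots,y_{j_t})-\nu_f(\underline y)\big| .$$

Given $\underline y$, this is the uniform deviation of the class $\{j\mapsto f(y_j)\mid f\in F\}$ on $\{1,\dots,t^2\}$ with the uniform distribution. Let $M_{\underline y}(k)$ be the parameter of that class. Any $k$ indices select, after repetitions are removed, a sample of size at most $k$ from $P$. Hence $\mathrm E\,M_{\underline y}(k)\le M(k)\le\eta$. Since $Z\le1$, Lemmas 3.1 and 2.1 give

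$$\mathrm E\,Z\le4\eta+\eta+2(2t^2+1)^{2k}e^{-2t\eta^2}\le\tfrac{21}4\eta .$$

The last step uses $(2t^2+1)^{2k}\le e^{8k\sqrt t}\le e^{t\eta^2}$ and $2e^{-t\eta^2}\le 2/(t\eta^2)\le\eta/4$.

With probability at least $1/2$ the indices $j_1,\dots,j_t$ are distinct. For fixed distinct indices, $\underline x=(y_{j_1},\dots,y_{j_t})$ is a $t$-sample. The mean of $\nu_f(\underline x)-\nu_f(\underline y)$ over the remaining points of $\underline y$ is $(1-1/t)(\nu_f(\underline x)-\mathcal P_f)$. Jensen's inequality therefore gives

$$\mathrm E\,Z\ge\tfrac12(1-1/t)\,\mathrm E\,\pi_F^{(t)}\ge\tfrac14\,\mathrm E\,\pi_F^{(t)} .$$

So $\mathrm E\,\pi_F^{(t)}\le21\eta<\epsilon\delta$, and Markov's inequality yields C1. □

## 5 Polynomial uniform convergence and polynomial-sample learnability

A family is *polynomial-sample learnable* if some algorithm does the following for every target $f\in F_n$. From a labelled sample of size polynomial in $n,1/\epsilon,1/\delta$, it returns a hypothesis $g$ that satisfies $\mathcal P_{f\oplus g}\le\epsilon$ with probability at least $1-\delta$.

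For completeness we recover Theorems 5.2 and 5.3 of [BeCaMoPa92b]. The reduction in the first proof and the family in the second are taken from that paper.

**Theorem 5.1** *A polynomially uniformly convergent family is polynomial-sample learnable, by any algorithm that returns a member of $F_n$ consistent with the sample.*

**Proof.** For a target $f$, the class $\{f\oplus g\mid g\in F_n\}$ shatters the same sets as $F_n$, so it satisfies C3 with the same $\psi$. The sample size obtained above for C1 depends only on $\psi,n,\epsilon,\delta$, and hence not on $f$. At that size, with probability at least $1-\delta$, every $g\in F_n$ has $\mathcal P_{f\oplus g}\le\nu_{f\oplus g}+\epsilon$. A consistent $g$ has $\nu_{f\oplus g}=0$. □

**Theorem 5.2** *Some polynomial-sample learnable family is not polynomially uniformly convergent.*

**Proof.** Let $P_n$ be uniform on $\{0,1\}^n$, and let $F_n$ consist of the indicators of all sets with at most $2^{n/2}$ points.

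1. Let the learner return the indicator of the set of positive examples it has seen. Since $e^{-v}\le v^{-1/2}$ for $v>0$, its expected error after $t$ examples is at most
$$2^{-n/2}(1-2^{-n})^t\le2^{-n/2}e^{-t/2^n}\le t^{-1/2}.$$
By Markov's inequality, $t\ge(\epsilon\delta)^{-2}$ examples suffice.

2. If $n\ge4$ and $t\le2^{n/2}$, the indicator of the sample belongs to $F_n$. It has frequency 1 and probability at most $1/4$. Thus $\pi_{F_n}^{(t)}\ge3/4$ on every such sample, and C1 fails. □

## 6 Conclusions and open problems

The characterization of polynomial uniform convergence follows from two elementary lemmas and Hoeffding's inequality. The proof also explains the gap between learning and uniform convergence on the Boolean domain. By [BeIt88], learnability means that $2^{\mathrm{poly}(n,1/\epsilon)}$ *balls* of radius $\epsilon$ cover the class. By Theorem 3.1, uniform convergence means that $2^{\mathrm{poly}(n,1/\epsilon)}$ *brackets* of width $\epsilon$ cover it. Functions in one ball may differ from its centre on different small sets, whereas functions in one bracket differ only on a common small set.

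Under C3, our proof gives uniform convergence with sample size

$$O\big(\epsilon^{-2}\,(n\,\psi(n,8/\epsilon)+\log(1/\delta))\big),$$

which we have not tried to optimize. The factor $n$ comes from the size of the domain in Lemma 3.1. Some dependence on the domain is unavoidable in that lemma, because a class of VC dimension two can have bracketing numbers that are unbounded as the distribution varies [vH10, Proposition 1.7]. We leave open the best bound on $N_{[\,]}(F,\epsilon)$ in terms of $M$ and $\#X$.
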